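\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Leak}{\mathcal{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A Short Proof of the Leakage Formula for Discrete-Time Updating Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server relays status updates to a monitor while an adversary records the slots in which it transmits. Sathyavageeswaran, Yates, Sarwate and Mandayam found that, for arrivals with full support, two memoryless servers with transmission probability $\mu$ have maximal leakage $\log(1+\mu)$ per slot. We replace their induction on conditional likelihoods by two inclusions of events. The same argument covers their periodic server. One of the memoryless servers may randomly reject arrivals. We prove its formula, for every positive admission probability, as leakage about the admitted sequence, and show that as leakage about the source sequence the formula holds if and only if nothing is rejected. For Bernoulli arrivals, with leakage measured from the admitted sequence, we also prove that a server with period $\tau$ has average age at least $(\tau-1)/2$ below that of either memoryless server at the same leakage rate.
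\end{abstract}

\section{Introduction}

A household sensor can encrypt its reports, but the times at which it sends them may still show when the residents are at home. A server can blur this pattern by delaying or discarding reports, at the price of staler information at the monitor. Sathyavageeswaran et al.~\cite{SYSM} quantified this conflict using maximal leakage~\cite{IWK} and the age of information (AoI)~\cite{KYG}.

This paper revisits their main leakage result~\cite[Theorem~1]{SYSM}: a memoryless queue and a memoryless dump server both leak $\log(1+\mu)$ per slot under full support arrivals. The work lies in showing that each output is most likely under the ``just-in-time'' input, which is equal to that output.

In~\cite{SYSM} this is shown by induction on the number of slots. The likelihood is factored, a Markov chain through the buffer occupancy is introduced, the factors are maximized case by case, and the maximizers are checked to be compatible. The sequel~\cite[Lemma~1]{SSMY} covers a wider class of service times, again by induction. Earlier, Issa et al.~\cite{IWK} treated the continuous-time memoryless queue by maximizing an explicit likelihood ratio.

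Our contribution is a proof that never evaluates the likelihood of a general input. We draw the server's transmission opportunities in advance and observe that, on every draw, if any input produces a given output then the just-in-time input does. One short lemma then handles the queue and the dump servers together. It also shows where the result needs a qualification: the formula in~\cite{SYSM} is exact for a thinned queue only if the input is taken after thinning.

The leakage and age formulas and the just-in-time input are due to~\cite{SYSM}. Letting a service clock run while the server is idle is a standard queueing device, and it appears in the age analysis of~\cite{SYSM} through the fake updates of~\cite{YK}. The sequel~\cite{SSMY} also studies dump servers driven by an independent timer. We have not compared our argument with that part of~\cite{SSMY}, and claim no priority for the dump-server case of Lemma~\ref{lem:main} or of~\eqref{eq:general} below.

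\section{System Model and Paper Overview}

We use the slotted model of~\cite{SYSM}. The server starts empty. An update generated in slot $t-1$ reaches the server at the start of slot $t$ and may be sent in that slot. A packet sent in slot $t$ leaves the buffer and reaches the monitor at the start of slot $t+1$. The server's random choices are independent of the source.

Section~\ref{sec:leak} proves the leakage results. Sections~\ref{sec:age} and~\ref{sec:compare}, which are not needed for those results, compare the servers in terms of age.

\subsection{Information Leakage}

Let $X_t$ and $Y_t$ be the indicators of an arrival at the server and a transmission by the server in slot $t$. We identify a binary sequence with the set of positions of its ones, so that $X^n$ and $Y^n$ are random subsets of $[n]=\{1,\dots,n\}$. The arrivals have \emph{full support} if $\PP(X^n=R)>0$ for all $R\subseteq[n]$.

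\begin{definition}[Issa et al.~\cite{IWK}]
For an input with full support, the maximal leakage is
\begin{equation}\label{eq:def}
\Leak(X^n\to Y^n)=\log\sum_{S\subseteq[n]}\max_{R\subseteq[n]}P(S\mid R),
\end{equation}
where $P(S\mid R)=\PP(Y^n=S\mid X^n=R)$.
\end{definition}

Outputs that cannot occur contribute zero to this sum.

\subsection{Age of Information}

The age $A(t)$ is $t$ minus the generation slot of the freshest update that the monitor holds at the start of slot $t$.

\begin{definition}[Kaul et al.~\cite{KYG}]
The average age is the long-run time average
\begin{equation}
\Delta=\liminf_{T\to\infty}\frac1T\sum_{t=1}^{T}A(t).
\end{equation}
\end{definition}

We take the lower limit so that no stability assumption is needed for the queue.

\subsection{Server Policies}

The three policies of~\cite{SYSM} have parameters $\alpha,\mu\in(0,1]$ and an integer $\tau\ge1$.

\begin{itemize}
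\item \textbf{Memoryless with Bernoulli Thinning (MBT)}: Arrivals independently join a first-come first-served queue with probability $\alpha$. In each slot, a nonempty queue sends its first packet if an independent coin of bias $\mu$ shows heads. We write $\tilde X^n$ for the admitted arrivals.
\item \textbf{Deterministic Accumulate-and-Dump (DAD)}: Each arrival overwrites a one-packet buffer. The buffered packet, if any, is sent in slots $\tau,2\tau,\dots$.
\item \textbf{Random Accumulate-and-Dump (RAD)}: The buffer is as in DAD, but its packet is sent when an independent coin of bias $\mu$ shows heads.
\end{itemize}

\section{Maximal Leakage}\label{sec:leak}

Let the MBT and RAD servers toss the transmission coin in every slot, ignoring it when the buffer is empty. This does not change their behavior. Let $U$ be the set of slots with heads. For DAD, let $U$ be the set of multiples of $\tau$. In each case $U$ is independent of the input, and the server transmits exactly in those slots of $U$ in which it holds a packet.

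\begin{lemma}\label{lem:main}
For RAD, DAD, and MBT with $\alpha=1$, every $S\subseteq[n]$ satisfies
\begin{equation}
\max_{R\subseteq[n]}P(S\mid R)=P(S\mid S)=\PP(S\subseteq U).
\end{equation}
\end{lemma}

\begin{proof}
Under any input, $Y^n=S$ implies $S\subseteq U$. Hence $P(S\mid R)\le\PP(S\subseteq U)$.

Under the input $S$, conversely, $S\subseteq U$ implies $Y^n=S$. Indeed, the buffer starts empty, and a packet that enters an empty buffer in a slot of $U$ is sent at once and leaves it empty again. So every packet departs in its arrival slot. Hence $P(S\mid S)\ge\PP(S\subseteq U)$.
\end{proof}

In the second half of the proof no two packets ever meet in the buffer. This is why it makes no difference whether the server queues packets or overwrites them.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and let the arrivals have full support. For RAD, and for MBT with $\alpha=1$,
\begin{equation}\label{eq:main}
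\frac1n\Leak(X^n\to Y^n)=\log(1+\mu).
\end{equation}
For MBT with any $\alpha\in(0,1]$, the same equality holds with $\tilde X^n$ in place of $X^n$.
\end{theorem}

\begin{proof}
Since $\PP(S\subseteq U)=\mu^{|S|}$, Lemma~\ref{lem:main} turns the sum in~\eqref{eq:def} into
\begin{equation}
\sum_{S\subseteq[n]}\mu^{|S|}=(1+\mu)^n.
\end{equation}
For general $\alpha$, the channel from $\tilde X^n$ to $Y^n$ is the MBT server with $\alpha=1$, and $\tilde X^n$ has full support because $\PP(\tilde X^n=R)\ge\alpha^{|R|}\,\PP(X^n=R)$.
\end{proof}

This completes the proof of the main result. The lemma also gives the DAD formula~\cite[Theorem~2]{SYSM}.

\begin{theorem}\label{thm:dad}
For full support arrivals, the DAD server has $\Leak(X^n\to Y^n)=\lfloor n/\tau\rfloor\log2$. Its leakage per slot therefore tends to $(\log2)/\tau$.
\end{theorem}

\begin{proof}
Here $U$ is deterministic, so by Lemma~\ref{lem:main} the sum in~\eqref{eq:def} counts the subsets of $U\cap[n]$, a set of size $\lfloor n/\tau\rfloor$.
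\end{proof}

Both theorems are instances of one identity for the servers of Lemma~\ref{lem:main}:
\begin{equation}\label{eq:general}
\Leak(X^n\to Y^n)=\log\EE\bigl[2^{|U\cap[n]|}\bigr].
\end{equation}
It holds because $\sum_S\PP(S\subseteq U)$ is the expected number of subsets of $U\cap[n]$.

The statement of~\cite[Theorem~1]{SYSM} places no condition on $\alpha$. Its proof, however, starts from $\PP(Y_1=1\mid X_1=1)=\mu$, which treats every input packet as admitted. The next result shows that Theorem~\ref{thm:main} omits no case in which~\eqref{eq:main} is true.

\begin{proposition}\label{prop:thin}
For MBT with $\alpha<1$, full support arrivals and any $n\ge1$,
\begin{align}
\Leak(X^n\to Y^n)&\le\log(1+\alpha\mu)+(n-1)\log(1+\mu)\nonumber\\
&<n\log(1+\mu).
\end{align}
If $\mu=1$, then $\Leak(X^n\to Y^n)=n\log(1+\alpha)$, so that~\eqref{eq:main} fails in the limit as well.
\end{proposition}

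\begin{proof}
The output $S$ still requires $S\subseteq U$. If $1\in S$, it also requires an admission in slot $1$. Thus $P(S\mid R)\le\mu^{|S|}$ always, and $P(S\mid R)\le\alpha\mu^{|S|}$ when $1\in S$. These bounds sum to $(1+\alpha\mu)(1+\mu)^{n-1}$.

If $\mu=1$, then $Y^n=\tilde X^n$. So $P(S\mid R)\le\alpha^{|S|}$, with equality at $R=S$, and the sum in~\eqref{eq:def} is $(1+\alpha)^n$.
\end{proof}

\section{Age of Information}\label{sec:age}

Now let the source generate an update in each slot independently with probability $\lambda>0$. We use the sampling decomposition of~\cite{SYSM,Yates}, whose two terms can be read off from $U$ and the source without renewal theory.

Extend the source and $U$ to all integer slots. Let $Z_t\ge1$ be the distance from $t$ back to the last slot of $U$ before $t$. Let $G_s\ge1$ be the distance from $s$ back to the last generation slot before $s$. Every update at the monitor at time $t$ was sent no later than slot $s=t-Z_t$, and so was generated before $s$. After the first delivery, each of the three servers therefore satisfies
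\begin{equation}\label{eq:age}
A(t)\ge Z_t+G_{t-Z_t}.
\end{equation}
For DAD and RAD this is an equality, since the last update generated before $s$ is not overwritten by slot $s$ and is thus sent in that slot or earlier.

Each $G_s$ is geometric with mean $1/\lambda$, and $U$ is independent of the source, so $\EE[G_{t-Z_t}]=1/\lambda$. For RAD and MBT, $Z_t$ is geometric with mean $1/\mu$. For DAD, $Z_t$ cycles through $1,\dots,\tau$, with average $(\tau+1)/2$.

The right side of~\eqref{eq:age}, summed over one period in the case of DAD, is a fixed integrable function of a shifted iid sequence. By the ergodic theorem its time average converges almost surely to its mean. We have thus recovered~\cite[Theorem~3]{SYSM}, together with a bound for MBT.

\begin{theorem}\label{thm:age}
For Bernoulli arrivals of rate $\lambda\in(0,1]$ and every $\alpha\in(0,1]$, almost surely
\begin{align}
\Delta_{\mathrm{DAD}}&=\frac1\lambda+\frac{\tau+1}{2},\\
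\Delta_{\mathrm{MBT}}\ge\Delta_{\mathrm{RAD}}&=\frac1\lambda+\frac1\mu,
\end{align}
where MBT and RAD use the same $\mu$.
\end{theorem}

\section{Maximal Leakage vs Average AoI}\label{sec:compare}

In~\cite{SYSM} the advantage of DAD is displayed by plots, using the Geo/Geo/1 age formula of~\cite{Kosta} for MBT. Theorem~\ref{thm:age} gives a proof that does not need this formula.

\begin{corollary}\label{cor:compare}
Let the arrivals be Bernoulli with rate $\lambda\in(0,1)$, and measure the leakage of MBT from its admitted sequence. If the RAD and MBT servers with parameter $\mu$ have leakage rate at most the DAD rate $(\log 2)/\tau$, then
\begin{equation}
\Delta_{\mathrm{MBT}}\ge\Delta_{\mathrm{RAD}}\ge\Delta_{\mathrm{DAD}}+\frac{\tau-1}{2}.
\end{equation}
\end{corollary}

\begin{proof}
Bernoulli's inequality and Theorem~\ref{thm:main} give $1+\tau\mu\le(1+\mu)^\tau\le2$. Hence $1/\mu\ge\tau$, and the claim follows from Theorem~\ref{thm:age}.
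\end{proof}

So DAD is strictly better whenever $\tau\ge2$. For $\tau=\mu=\alpha=1$ the three servers coincide.

\section{Conclusions and Future Work}

Once the transmission opportunities are drawn in advance, the leakage formulas of~\cite{SYSM} reduce to counting subsets of those opportunities. The Appendix draws the service times in advance instead, and so obtains a short proof of the more general~\cite[Lemma~1]{SSMY}.

Random admission hides more about the source than the formula $\log(1+\mu)$ suggests. We have not determined the exact leakage from the source sequence for MBT when both $\alpha<1$ and $\mu<1$, and Corollary~\ref{cor:compare} makes no claim about source leakage under thinning. Arrivals without full support also need a different argument, since the just-in-time input may then be unavailable.

\begin{thebibliography}{9}

\bibitem{SYSM}
N.~Sathyavageeswaran, R.~D. Yates, A.~D. Sarwate, and N.~Mandayam, ``Privacy leakage in discrete-time updating systems,'' in \emph{Proc. IEEE ISIT}, 2022, arXiv:2205.15630.

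\bibitem{IWK}
I.~Issa, A.~B. Wagner, and S.~Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, pp.~1625--1657, 2020.

\bibitem{KYG}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp.~2731--2735.

\bibitem{SSMY}
N.~Sathyavageeswaran, A.~D. Sarwate, N.~B. Mandayam, and R.~D. Yates, ``Balancing timeliness and privacy in discrete-time updating systems,'' arXiv:2512.13439, 2025.

\bibitem{YK}
R.~D. Yates and S.~Kaul, ``Real-time status updating: Multiple sources,'' in \emph{Proc. IEEE ISIT}, 2012, pp.~2666--2670.

\bibitem{Yates}
R.~D. Yates, ``The age of information in networks: Moments, distributions, and sampling,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, pp.~5712--5728, 2020.

\bibitem{Kosta}
A.~Kosta, N.~Pappas, A.~Ephremides, and V.~Angelakis, ``Queue management for age sensitive status updates,'' in \emph{Proc. IEEE ISIT}, 2019, pp.~330--334.

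\end{thebibliography}

\section{Appendix}
\subsection*{Service Times That Are Not Geometric}

Consider an initially empty server that admits every arrival. It is either first-come first-served (FCFS), or preemptive, meaning that a new arrival discards and replaces the packet in service. Service times are iid with PMF $g$ on the positive integers, and a service of length $\ell$ begun in slot $b$ ends with a transmission in slot $b+\ell-1$. Assume that the shortest possible service time $m$ is also a most probable one.

\begin{proposition}[{\cite[Lemma~1]{SSMY}}]
Every achievable output $S=\{d_1<\dots<d_k\}\subseteq[n]$ satisfies $\max_{R\subseteq[n]}P(S\mid R)=g(m)^k$. The maximum is attained at $R=\{d_i-m+1:1\le i\le k\}$.
\end{proposition}

\begin{proof}
Assign each packet its service time in advance, and put $d_0=0$. Fix an input $R=\{a_1<a_2<\cdots\}$ with $P(S\mid R)>0$. Under FCFS, the packet sent in slot $d_i$ must be packet $i$, whose service began in slot $\max(a_i,d_{i-1}+1)$. Under preemption, it must be the last packet to arrive by slot $d_i$, whose service began on arrival. In both cases the output $S$ prescribes the service times of $k$ specified packets. Hence $P(S\mid R)\le g(m)^k$.

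Completed services occupy disjoint intervals of at least $m$ slots, so an achievable $S$ has $d_i-d_{i-1}\ge m$ for all $i$. The intervals $[d_i-m+1,d_i]$ are therefore disjoint and lie in $[n]$. The stated input thus produces $S$ whenever all $k$ service times equal $m$, an event of probability $g(m)^k$.
\end{proof}

\end{document}
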